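# Unmatched Records Make Differential Privacy Asymptotically Free for Linked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When two files are linked without a unique identifier, altering one record can change many links. Existing differentially private regression methods for linked data therefore assume that the linkage is stable. We study what privacy costs when the guarantee covers the raw files and the benchmark is the best non-private analysis. The answer depends on the fraction $\tau$ of records that have no counterpart in the other file.

For smooth, identifiable parametric models of fixed dimension, we give an $\epsilon$-differentially private estimator within $\tilde O(1/(n\tau\epsilon))$ of the maximum likelihood estimator. The identifiers need no block or geometric structure. For fixed $\epsilon$, and up to logarithmic factors, this distance is negligible once $\tau\gg n^{-1/2}$. Once $\tau\gg n^{-1/4}$, the estimator attains the non-private Cramér–Rao bound.

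Some unmatched records are necessary. We construct a regression model in which the non-private error is $O(n^{-1/2})$, while every private estimator has error of order at least $\min\{1/(n\epsilon\sqrt\tau),(n\epsilon)^{-1/3}\}$. Under exact one-to-one linkage, privacy can thus slow the rate from $n^{-1/2}$ to $n^{-1/3}$.

## Media Summary

Statistical agencies often combine files by comparing names and dates that contain errors. Protecting privacy is then difficult, because one person's record can affect how everyone else is matched. We show that privacy can be very expensive if both files cover exactly the same people. If a small share of people appear in only one file, privacy costs almost no accuracy in large samples.

## 1. Introduction

Record linkage joins files through quasi-identifiers, such as names and birth dates, that are neither unique nor error-free (Fellegi and Sunter, 1969). The links are uncertain, and the subsequent analysis has to account for this. Since the files usually describe people, its results should also satisfy differential privacy (DP).

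Lin, Paquette and Kolaczyk (2023) brought these two requirements together. They start from a linkage supplied by an external party, along with its matrix $Q$ of matching probabilities. Assuming that one individual changes $Q$ by at most a constant in entrywise 1-norm, they privately approximate the regression estimator of Lahiri and Larsen (2005). They leave the analysis of the raw files, and confidence intervals, to future work.

For ordinary independent samples, privacy is asymptotically free: a private estimator can have the same limiting distribution as the maximum likelihood estimator (MLE) (Smith, 2011). We ask whether this survives record linkage. The usual proof splits the sample into many groups and aggregates their estimates. That proof fails here, because splitting two unlinked files at random into $k$ groups keeps only a fraction $1/k$ of the true pairs together.

Let $n$ bound the expected number of individuals, and suppose that each record lacks a counterpart with probability at least $\tau$. Omitting logarithmic factors, we prove the following.

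1. There is an $\epsilon$-DP algorithm on the raw files whose output is within $1/(n\tau\epsilon)$ of the MLE (Theorems 4.1 and 4.2). It privately releases the whole local log-likelihood.
2. If $n\tau^4$ and $n\tau^2\epsilon^2$ are large, the estimator is asymptotically efficient among all estimators, private or not, and comes with valid confidence intervals (Theorem 4.3).
3. There is a model with non-private error $n^{-1/2}$ in which every private estimator has error at least $\min\{1/(n\epsilon\sqrt\tau),(n\epsilon)^{-1/3}\}$ (Theorem 4.4).

For constant $\tau$, privacy is therefore free when $\epsilon\gg n^{-1/2}$, and this range is optimal up to logarithms. For $\tau=0$, the classical one-to-one setting, privacy can cost a power of $n$ even at $\epsilon=1$.

The lower bound reflects the fact that perfectly overlapping files obey exact accounting identities. These identities can carry almost all the information about a parameter, and a single record can falsify them. The upper bound shows that unmatched records prevent such fragility: they force the likelihood to have no complex zeros near the true parameter.

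Section 2 gives the model and reviews related work. Section 3 describes the algorithm, Section 4 states the results, and Section 5 applies them to linear regression. Section 6 discusses what remains open. All proofs are in the appendix.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, $n\ge8$ is an integer, and $0<\epsilon\le1$. The parameter space is $\Theta=[-2,2]^d$, and the true value $\theta_0$ lies in $[-1,1]^d$. The dimension $d$ is fixed, and everything else may depend on $n$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$.

### 2.1 The Likelihood of Two Unlinked Files

The records of the two files lie in disjoint standard Borel spaces $\mathcal A$ and $\mathcal B$, equipped with $\sigma$-finite reference measures. A record contains both quasi-identifiers and analysis variables. An *individual* $\xi$ is a pair $(a,b)$, a single record $a$, or a single record $b$.

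The individuals form a Poisson process on $(\mathcal A\times\mathcal B)\cup\mathcal A\cup\mathcal B$ with intensity $f_\theta$ and total mass $m(\theta)\le n$. We take $f_\theta(v)>0$ for every record $v$, except in the case $\tau=0$ of Theorem 4.4. The dataset $D$ is the multiset of all records, with the pairings forgotten. Records in the first file have intensity
$$\lambda_\theta(a)=f_\theta(a)+\int f_\theta(a,b)\,db,$$
and $\lambda_\theta(b)$ is defined symmetrically. Put
$$w_\theta(a,b)=\frac{f_\theta(a,b)}{f_\theta(a)f_\theta(b)},\qquad Z_\theta(D)=\sum_{M}\prod_{(a,b)\in M}w_\theta(a,b),$$
where $M$ ranges over all partial matchings between the two files. Summing the Poisson likelihood over $M$ gives the density of $D$:
$$p_\theta(D)=e^{-m(\theta)}Z_\theta(D)\prod_{v\in D}f_\theta(v).$$
Up to a term free of $\theta$, the log-likelihood is
$$\ell(\theta)=\ell(\theta;D)=-m(\theta)+\sum_{v\in D}\ln\frac{f_\theta(v)}{f_0(v)}+\ln Z_\theta(D).$$

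Let $\hat\theta^{\rm ML}$ maximize $\ell$ over $\Theta$, and let $\mathcal I(\theta)=\operatorname{Var}_\theta(\nabla\ell(\theta))$ be the Fisher information. Given $D$, the true matching equals $M$ with probability proportional to $\prod_M w_\theta$. We write $Q_\theta(D)$ for the resulting matrix of matching probabilities.

### 2.2 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by removing at most one record from each file and adding at most one record to each file. This covers adding, removing or replacing an individual, identifiers included.

**Definition 1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(D)\in O)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in O)+\delta$$
for all neighbors $D,D'$ and all events $O$. When $\delta=0$ it is $\epsilon$-DP.

Besides composition and post-processing, we use three standard facts (Dwork and Roth, 2014).

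- *Laplace mechanism.* If a vector changes by at most $B$ in 1-norm between neighbors, adding independent Laplace noise of scale $B/\epsilon$ to its entries is $\epsilon$-DP.
- *Exponential mechanism.* If each of $N$ scores changes by at most $B$, selecting one with probability proportional to $\exp(\epsilon\cdot\text{score}/2B)$ is $\epsilon$-DP. With probability at least $1-1/n$, the selected score is within $(2B/\epsilon)\ln(nN)$ of the largest.
- *Group privacy.* For datasets $J$ steps apart, Definition 1 holds with $(J\epsilon,Je^{J\epsilon}\delta)$.

### 2.3 Related Work

The closest work is that of Lin, Paquette and Kolaczyk (2023). Their privacy error is also of order $1/(n\epsilon)$, up to logarithms. It is measured from the Lahiri–Larsen estimator, and both privacy and accuracy depend on the assumed stability of $Q$. Hu, Sanyal and Schölkopf (2024) treat general pre-processing through sensitivity bounds on the pre-processing step. Yoshida and Zhang (2025) bound the sensitivity of random matchings and use this to release statistics privately on bounded-degree graphs. None of these works addresses statistical efficiency.

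Without privacy, Houssineau, Singh and Jasra (2017) and Bi, Schmitzer and Stier (2026) study estimation under unknown matchings from many time steps or independent batches. Here there is a single pair of files. Jiao, Wu and Xu (2025) find different detection thresholds for equal and unequal file sizes. Fan, Wee and Yang (2026) show that, for one-dimensional identifiers, partial matchings have decaying correlations while exact matchings have a conserved flow (see also Biskup and Richthammer, 2015). Our lower bound hides the parameter in such a flow and then applies the coupling method for private lower bounds (Acharya, Sun and Zhang, 2021).

Several tools in the upper bound have earlier sources. Zero-free regions for matching polynomials go back to Heilmann and Lieb (1972). Lebowitz, Ruelle and Speer (2012) and Jerrum and Patel (2025) allow complex edge weights on bounded-degree graphs. Our Lemma A.1 uses the same half-plane recursion as Jerrum and Patel, with a varying angle that accommodates clusters of arbitrarily large weights in a dense graph. That zero-freeness yields approximations of logarithmic degree is the idea behind Barvinok's method (Barvinok, 2016). That it yields influence bounds appears in Alimohammadi et al. (2021). Aldà and Rubinstein (2017) release functions privately through noisy polynomial approximations.

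## 3. A Differentially Private Algorithm

The gradient of $\ell$ is a sum weighted by $Q_\theta(D)$, so it inherits any instability of the links. The values of $\ell$, however, have small sensitivity on every dataset of bounded size. Algorithm 1 uses only these values.

**Algorithm 1: Private Likelihood Interpolation**

*Input:* dataset $D$, budget $\epsilon$, noise scale factor $B$, radius $\rho\le1$, number of nodes $k$.

1. Keep the $2n$ smallest records of each file under a fixed public ordering, or all of them if there are fewer.
2. Draw $\tilde\theta$ from $[-1,1]^d\cap n^{-2}\mathbb Z^d$ with probability proportional to $\exp(\epsilon\ell(\theta)/4B)$.
3. Let $K=\tilde\theta+[-\rho,\rho]^d$. Evaluate $\ell$ at the $k^d$ points whose coordinates have the form $\tilde\theta_i+\rho\cos\frac{(2j-1)\pi}{2k}$, $1\le j\le k$. Add independent Laplace noise of scale $2k^dB/\epsilon$ to each value.
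4. Let $\hat\ell$ be the polynomial of degree less than $k$ in each variable that interpolates the noisy values.

*Output:* $\hat\ell$, a maximizer $\hat\theta^{\rm priv}$ of $\hat\ell$ on $K$, and $\hat{\mathcal I}=-\nabla^2\hat\ell(\hat\theta^{\rm priv})$.

Step 2 alone would not be efficient, since the noise of the exponential mechanism is typically as large as the sampling error (Awan et al., 2019). Step 3 probes the likelihood at a distance $\rho\gg n^{-1/2}$, where its variation far exceeds the noise. The main task is to show that these distant values determine the likelihood at the scale $n^{-1/2}$.

## 4. Theoretical Results

We use the following conditions, with $L\ge1$ and $\tau,\kappa\in(0,1]$.

**(A1) Smoothness.** Write $f_\theta=f_0e^{g_\theta}$ with $g_0=0$. For every individual $\xi$, the function $\theta\mapsto g_\theta(\xi)$ extends holomorphically to $\{z\in\mathbb C^d:\operatorname{dist}(z,\Theta)<1/L\}$ and is $L$-Lipschitz there.

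**(A2) Unmatched records.** For all $\theta\in\Theta$ and all records, $f_\theta(v)\ge\tau\lambda_\theta(v)$ and $w_\theta(a,b)\le e^L$.

**(A3) Identifiability.** For all $\theta,\theta'\in\Theta$,
$$\int\sqrt{p_\theta p_{\theta'}}\le n\exp\left(-\kappa n\min\{\|\theta-\theta'\|,\tau\}^2\right).$$

Condition (A3) concerns the non-private problem only. By the Cauchy–Schwarz inequality, its left side is at most $\sqrt\alpha+\sqrt{\alpha'}$ whenever some test between $\theta$ and $\theta'$ has error probabilities $\alpha$ and $\alpha'$.

Set $\Lambda=(L\ln n)/\kappa$. In Section 5, $\Lambda$ is a power of $\ln n$, and $\tilde O$ in the abstract hides powers of $\Lambda$. We run Algorithm 1 with
$$B=10L+2\ln(3n),\qquad k=\lceil3\ln n\rceil,\qquad \rho=\frac{c_2\kappa r}{L^2},\qquad\text{where }\ r=\frac{c_1\tau}{L\ln^{3/2}n}.$$
The small constants $c_1$ and $c_2$ are fixed in the appendix.

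### 4.1 Privacy Guarantees

**Theorem 4.1 (Privacy).** Under (A1) and (A2), Algorithm 1 is $\epsilon$-DP.

These conditions concern the public model used by the algorithm. The guarantee holds for all datasets, even if that model is wrong.

The algorithm does not need $Q$ to be stable. Our analysis nevertheless shows that the stability assumed by Lin, Paquette and Kolaczyk holds at typical datasets, with a bound governed by $\tau$. Entries of $Q$ for absent records are read as zero.

**Proposition 4.1 (Stability of matching probabilities).** Under (A2), with probability at least $1-n^{-20}$, every neighbor $D'$ of $D$ satisfies
$$\|Q_{\theta_0}(D)-Q_{\theta_0}(D')\|_1\le C\tau^{-1}\ln^{3/2}n,$$
where $\|\cdot\|_1$ is the entrywise 1-norm.

### 4.2 Finite-Sample Error Bounds

**Theorem 4.2 (Cost of privacy).** There is a constant $C$ with the following property. Assume (A1)–(A3) and $n\tau^2\epsilon\ge\Lambda^C$. With probability at least $1-3/n$, the MLE is unique, it satisfies $\|\hat\theta^{\rm ML}-\theta_0\|\le C\sqrt{\ln n/(\kappa n)}$, and
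$$\|\hat\theta^{\rm priv}-\hat\theta^{\rm ML}\|\le\frac{\Lambda^C}{n\tau\epsilon}.\tag{1}$$
On the same event, whenever $\|\theta-\theta_0\|\le\rho/2$,
$$\left|[\hat\ell(\theta)-\hat\ell(\theta_0)]-[\ell(\theta)-\ell(\theta_0)]\right|\le\frac{\Lambda^C}{\tau\epsilon}\|\theta-\theta_0\|.\tag{2}$$

If $\tau\epsilon\sqrt n/\Lambda^C\to\infty$, the bound (1) is $o(n^{-1/2})$. In that case (2) shows that all log-likelihood ratios at distance $O(n^{-1/2})$ from $\theta_0$ are released simultaneously with error $o(1)$.

**Remark 4.1 (Computation).** Suppose that $f_\theta$ and $m(\theta)$ can be evaluated efficiently. Let $W=(w_\theta(a,b))$, and let the second file have $N_B$ records. Append $N_B$ rows of ones to the matrix $(W\mid I)$. The resulting square matrix has permanent $N_B!\,Z_\theta(D)$. The algorithm of Jerrum, Sinclair and Vigoda (2004) therefore computes $\ell(\theta)$ to within $1$, with failure probability $\delta'$, in time polynomial in the input size and $\ln(1/\delta')$.

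If $B$ is replaced by $B+2$, the proofs tolerate arbitrary evaluation errors of size at most $1$. The polynomial $\hat\ell$ is strongly concave on $K$ on the event of Theorem 4.2, and its maximization is post-processing. For fixed $d$, this gives an $(\epsilon,\delta)$-DP implementation in time polynomial in the input size and $\ln(1/\delta)$.

### 4.3 Variances

**Theorem 4.3 (Efficiency).** Consider a sequence of models satisfying (A1)–(A3), with $n\tau^4/\Lambda^{C}\to\infty$ and $n\tau^2\epsilon^2/\Lambda^{C}\to\infty$ for a sufficiently large constant $C$. Let $\mathcal I=\mathcal I(\theta_0)$ and $S=\mathcal I^{-1/2}\nabla\ell(\theta_0)$. Then $S$ converges in distribution to $\mathcal N(0,I_d)$, and for each fixed $h\in\mathbb R^d$,
$$\ell(\theta_0+\mathcal I^{-1/2}h)-\ell(\theta_0)=h^\top S-\tfrac12h^\top h+o_P(1).\tag{3}$$
Moreover,
$$\mathcal I^{1/2}(\hat\theta^{\rm priv}-\theta_0)=S+o_P(1),\qquad \mathcal I^{-1/2}\hat{\mathcal I}\,\mathcal I^{-1/2}\xrightarrow{P}I_d.\tag{4}$$

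Equation (3) is local asymptotic normality, and the first part of (4) is the usual criterion for efficiency. By the Hájek–Le Cam theorem, no estimator has smaller local asymptotic minimax risk under a bounded, continuous, bowl-shaped loss, even if it ignores privacy (Le Cam and Yang, 2000). Wald intervals based on $\hat{\mathcal I}$ have asymptotically correct coverage and need no further privacy budget.

### 4.4 A Lower Bound

**Theorem 4.4 (Unmatched records are necessary).** Let $d=1$, $0\le\tau\le1/2$, $96/n\le\epsilon\le1$ and $\delta\le\epsilon/11$. There is a regression model with $x\in\{\pm1\}$ in the first file, $y\in\{\pm1\}$ in the second, and $\mathbb E[y\mid x]=\theta x/4$ for true pairs, such that:

(i) If $\tau=0$, every record has a counterpart. If $\tau>0$, conditions (A1)–(A3) hold with $L=1+2\ln(1/\tau)$ and an absolute constant $\kappa$.

(ii) A non-private estimator has mean squared error at most $C/n$ for all $\theta\in\Theta$.

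(iii) For every $(\epsilon,\delta)$-DP estimator $\hat\theta$, there is a $\theta\in[0,1]$ with
$$\mathbb P_\theta\left(|\hat\theta-\theta|\ge\frac16\min\left\{\frac1{n\epsilon\sqrt\tau},\frac1{(n\epsilon)^{1/3}}\right\}\right)\ge\frac18 .$$

Thus the ratio of private to non-private error can diverge whenever $n\tau\epsilon^2\to0$. In the example, the identifier is a date that the second file rounds in a direction depending on the response.

## 5. Application to Linear Regression

Consider a Poisson($n$) number of independent individuals. Each has a covariate $x$ with $\|x\|\le1$, and identifiers $\Phi,\Psi$ that are strings of $s=(\ln n)^{O(1)}$ bits. The joint law of $(\Phi,\Psi,x)$ is known and may depend on $n$. The response is
$$y=x^\top\beta+e,\qquad e\sim\mathcal N(0,\sigma^2),$$
where $e$ is independent of $(\Phi,\Psi,x)$ and $\sigma$ is fixed and known. Each of the records $(\Phi,x)$ and $(\Psi,y)$ is missing independently with known probability $\tau\in[1/n,1/2]$.

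We impose one condition so that the identifiers carry information. Suppose that a key, such as surname and birth year, can be computed from each identifier. Call a key value *rare* if an individual has it as one of their two keys with probability at most $1/n$. Assume that, for a fixed $c_0>0$,
$$\mathbb E\left[xx^\top\mathbf 1\{\text{the two keys are equal and rare}\}\right]\succeq c_0I_d.\tag{5}$$
The keys may disagree for most individuals, and the algorithm does not use them.

**Corollary 5.1.** Under (5), this model is within total variation distance $O(n^{-2})$, uniformly in $\beta\in\Theta$, of a model satisfying (A1)–(A3) with $\Lambda=(\ln n)^{O(1)}$. In particular, for fixed $\epsilon$ and $\gamma>0$ and for $\tau\ge n^{-1/4+\gamma}$, there is an $\epsilon$-DP estimator of $\beta$ that is asymptotically efficient among all estimators based on the two files.

## 6. Discussion

Whether privacy is free after record linkage depends on the overlap of the files. For fixed $\epsilon$, about $\sqrt n$ unmatched records suffice, up to powers of $\Lambda$, in every model satisfying our conditions. With perfect overlap, privacy can change the rate of convergence.

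The bounds do not locate the transition exactly. The upper bound scales as $1/\tau$ and the lower bound as $1/\sqrt\tau$. They agree up to logarithms when $1/\tau$ is polylogarithmic, but they leave open the range between a constant number and $\sqrt n$ unmatched records.

Our accuracy results require a correctly specified model of fixed dimension and a Poisson population size. Unknown identifier error rates can be included in $\theta$, but nonparametric unknowns are not covered. The logarithmic factors and the running time are not optimized, and we make no claim about practical performance.

## Appendix A. Proofs

We use the following standard results.

**(F1)** (Borel–Carathéodory and Cauchy.) Let $F$ be holomorphic on $\|z-z_0\|<r$, with $F(z_0)=0$ and $\operatorname{Re}F\le A$. Then $|F|\le2A$ on $\|z-z_0\|\le r/2$. Its partial derivatives of order $j\le3$ have modulus at most $CAr^{-j}$ on $\|z-z_0\|\le r/4$.

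**(F2)** (Poincaré inequality and Mecke formula; Last and Penrose, 2017.) A square-integrable function of a Poisson process $\Pi$ satisfies
$$\operatorname{Var}F(\Pi)\le\mathbb E\sum_{\xi\in\Pi}\big(F(\Pi)-F(\Pi-\xi)\big)^2.$$

**(F3)** (Wu, 2000.) If $\Pi$ has total intensity at most $n$, and adding a point changes $F$ by at most $b$, then
$$\mathbb P(|F-\mathbb EF|>t)\le2\exp\left(-\frac t{2b}\ln\left(1+\frac t{nb}\right)\right).$$

**(F4)** (Rivlin, 1990.) On an interval of length $2\rho$, the maximum modulus of a polynomial of degree less than $k$ is at most $k$ times its maximum modulus at the $k$ Chebyshev nodes. Differentiation multiplies the maximum modulus by at most $k^2/\rho$.

### A.1 Lemmas

For a finite graph $G$ with complex edge weights, let $Z(G)=\sum_M\prod_{e\in M}w_e$, summed over matchings.

**Lemma A.1.** Suppose that every nonzero weight satisfies $|\arg w_e|\le\eta$. Suppose also that the edges are divided into heavy and light edges so that, for some $H,\Delta\ge1$:

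- every connected component of the heavy edges has at most $H$ vertices;
- at every vertex, the light edges satisfy $\sum|w_e|\le\Delta$.

If $\eta H\sqrt\Delta\le1/2$, then $Z(G)\ne0$, and $R(G,v)=Z(G)/Z(G-v)$ has real part at least $1/4$ for every vertex $v$.

*Proof.* Let $h(G,v)$ be the number of vertices in the heavy component of $v$, and set
$$\gamma(G,v)=\pi/4-\eta\,(h(G,v)-1)>0.$$
We show by induction on the number of vertices that $Z(G)\neq0$ and
$$\operatorname{Re}\left(e^{i\gamma}R(G,v)\right)\ge1/4\qquad\text{whenever }|\gamma|\le\gamma(G,v).\tag{6}$$
The empty graph has $Z=1$. The hypotheses pass to induced subgraphs, so $Z(G-v)\ne0$ by induction. Splitting the matchings according to the partner of $v$ gives
$$R(G,v)=1+\sum_{u}\frac{w_{uv}}{R(G-v,u)}.\tag{7}$$

Fix $|\gamma|\le\gamma(G,v)$ and a neighbor $u$ with $w_{uv}\neq0$. Put $\psi=\gamma+\arg w_{uv}$. Inversion maps the half-plane $\operatorname{Re}\zeta\ge1/4$ into the disc $|\zeta-2|\le2$. By induction, $e^{i\psi'}/R(G-v,u)$ lies in this disc whenever $|\psi'|\le\gamma(G-v,u)$.

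If $uv$ is heavy, then $h(G-v,u)\le h(G,v)-1$, so $|\psi|\le\gamma(G-v,u)$. Hence $e^{i\psi}/R(G-v,u)$ has nonnegative real part.

If $uv$ is light, then $|\psi|\le\pi/4+\eta\le\gamma(G-v,u)+\eta H$. Hence $e^{i\psi}/R(G-v,u)$ lies in the disc rotated about the origin by an angle of at most $\eta H$. Its real part is at least $2\cos(\eta H)-2\ge-\eta^2H^2$.

Substituting in (7),
$$\operatorname{Re}\left(e^{i\gamma}R(G,v)\right)\ge\cos(\pi/4)-\Delta\eta^2H^2>1/4.$$
This proves (6), and therefore $Z(G)\ne0$. ∎

Fix a true value $\theta_0\in\Theta$, and omit it from $f$ and $\lambda$. Define
$$\omega(a,b)=\frac{f(a,b)}{\lambda(a)\lambda(b)}.$$
Then $\int\omega(a,b)\lambda(b)\,db\le1$ for each $a$, and symmetrically for each $b$. By (A2), $w_{\theta_0}\le\omega/\tau^2$.

Call $(a,b)$ heavy if $\omega(a,b)>16$, and light otherwise. Call $D$ *regular* if every heavy component has at most $C_0\ln n$ records, and the sum of $\omega$ over the light edges at every record is at most $C_0\ln n$. Subsets of regular datasets are regular.

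**Lemma A.2.** For an absolute constant $C_0\ge1$, the dataset is regular with probability at least $1-n^{-20}$.

*Proof.* Call two individuals adjacent if a record of one and a record of the other form a heavy edge. By Markov's inequality, the set of individuals adjacent to a given one has total intensity at most $2/16$.

A connected set of $h$ individuals contains one of $h^{h-2}$ spanning trees. Applying the Mecke formula and integrating out leaves, the expected number of such sets is at most
$$\frac{h^{h-2}}{h!}\,n\,8^{-(h-1)}\le8n(e/8)^h\le8ne^{-h}.$$
A heavy component with at least $2h$ records yields such a set.

Next consider a record $a$. Its own counterpart contributes at most $16$ to its light sum. By the Mecke formula, the other individuals contribute a Poisson sum $Y$. Since $e^t-1\le2t$ on $[0,1]$,
$$\mathbb Ee^{Y/16}=\exp\int_{\omega\le16}\left(e^{\omega(a,b)/16}-1\right)\lambda(b)\,db\le e^{1/8}<2.$$
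The same holds in the second file. So the expected number of records whose light sum exceeds $16+16h$ is at most $4ne^{-h}$. Take $h=\lceil21\ln n\rceil+3$. ∎

Set $H=C_0\ln n$ and $\Delta=2C_0\tau^{-2}\ln n$. Choose $c_1$ so that $\eta=3Lr$ satisfies $\eta H\sqrt\Delta\le1/2$. In particular, $Lr\le1/6$. If $\|z-\theta_0\|<r$, then (A1) gives $w_z=w_{\theta_0}e^{\zeta}$ on each edge, with $|\zeta|\le\eta\le1/2$. Lemma A.1 therefore shows that, for regular $D$, $v\in D$ and $\|z-\theta_0\|<r$,
$$Z_z(D)\ne0\qquad\text{and}\qquad\operatorname{Re}\frac{Z_z(D)}{Z_z(D-v)}>0.\tag{8}$$

In the next two lemmas, assume (A1)–(A3) and $n\tau^2\ge\Lambda^C$ for a large $C$. Since $\Lambda\ge2$, this makes $n$ large and $L\le n$. It also makes $\kappa n\rho^2/\ln n$ as large as we need. We use the representation
$$e^{\ell(z)+m(z)}=\sum_Mc_M\exp\Big(\sum_{\xi\in\overline M}g_z(\xi)\Big).\tag{9}$$
Here $c_M=\prod_Mw_0\ge0$, and $\overline M$ consists of the pairs in $M$ and the records that $M$ leaves single.

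**Lemma A.3.** Let $\theta_0\in[-3/2,3/2]^d$. There is an event $\mathcal E$ of probability at least $1-3n^{-20}$ on which $D$ is regular, each file has at most $2n$ records, and the following hold.

(a) For all $\theta\in\Theta$,
$$\ell(\theta)-\ell(\theta_0)\le-2\kappa n\min\{\|\theta-\theta_0\|,\tau\}^2+C\ln n.$$

(b) The function $\ell$ extends holomorphically to $\|z-\theta_0\|<r$. On $\|z-\theta_0\|\le r/2$ it satisfies $|\ell(z)-\ell(\theta_0)|\le CnL^2r^2$. On $\|z-\theta_0\|\le r/4$ its third partial derivatives have modulus at most $CnL^2/r$.

(c) For all $u\in\mathbb R^d$ and $\|\theta-\theta_0\|\le2\rho$, we have $u^\top\nabla^2\ell(\theta)u\le-2\kappa n\|u\|^2$.

*Proof.* Regularity follows from Lemma A.2. There are more than $2n$ individuals with probability at most $e^{-n/3}$.

(a) Condition (A3) bounds $\mathbb E\exp\big((\ell(\theta)-\ell(\theta_0))/2\big)$. Markov's inequality and a union bound give (a) on the grid $\Theta\cap n^{-2}\mathbb Z^d$, with probability at least $1-n^{-20}$. The function $m$ is $nL$-Lipschitz on $\Theta$. By (9), $\ell$ is therefore $5nL$-Lipschitz when $D$ has at most $4n$ records. Moving to the nearest grid point changes both sides of (a) by $O(1)$, so (a) holds on all of $\Theta$.

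(b) By (8), $\ln Z_z$ has a holomorphic branch on the polydisc. Write $z=\theta+iy$ with $\theta$ and $y$ real. By (A1) and Cauchy's estimates,
$$g_z-g_\theta=iy^\top\nabla g_\theta+O(L^2r^2).$$
The first term is purely imaginary and has modulus at most $Lr$. Hence
$$\operatorname{Re}g_z\le g_\theta+CL^2r^2,\qquad \operatorname{Re}m(z)\ge m(\theta)-CnL^2r^2.$$
The triangle inequality in (9), followed by (a), gives
$$\operatorname{Re}\ell(z)\le\ell(\theta)+CnL^2r^2\le\ell(\theta_0)+C(nL^2r^2+\ln n).$$
Since $\ln n\le nL^2r^2$, (F1) gives (b).

(c) Let $\|u\|=1$. Apply (a) at $\theta_0\pm\rho u$, and expand around $\theta_0$ using (b). The linear terms cancel, leaving
$$\rho^2u^\top\nabla^2\ell(\theta_0)u\le-4\kappa n\rho^2+C\ln n+CnL^2\rho^3/r.$$
Using (b) again, for $\|\theta-\theta_0\|\le2\rho$,
$$u^\top\nabla^2\ell(\theta)u\le-4\kappa n+C\rho^{-2}\ln n+Cc_2\kappa n.$$
Fix $c_2\le1/16$ with $Cc_2\le1$. The middle term is at most $\kappa n$ by our assumption on $n\tau^2$. ∎

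**Lemma A.4.** For $\theta\in[-3/2,3/2]^d$ and all indices $i,j,l$,
$$\operatorname{Var}_\theta\big(\partial_{ij}\ell(\theta)\big)\le Cn/r^4,\qquad|\partial_l\mathcal I_{ij}(\theta)|\le CnL/r^2.$$

*Proof.* Take $\theta$ as the true value. For regular $D$ and $v\in D$,
$$\ell(z;D)-\ell(z;D-v)=g_z(v)+\ln\frac{Z_z(D)}{Z_z(D-v)}.$$
By (8), the logarithm has imaginary part in $(-\pi/2,\pi/2)$. Subtract its value at $\theta$, multiply by $i$, and apply (F1). This shows that its second derivatives at $\theta$ are $O(r^{-2})$. Those of $g_z(v)$ are $O(L^2)$, which is no larger. Removing an individual from a regular dataset thus changes $\partial_{ij}\ell(\theta)$ by $O(r^{-2})$.

For an arbitrary dataset with $N$ records, (9) bounds the derivatives of $\ell$ of order $t\le3$ at $\theta$ by $CL^t(n+N)^t$. By (F2) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}(\partial_{ij}\ell)\le Cn/r^4+CL^4n^5\,\mathbb P(\mathcal E^c)^{1/2}\le Cn/r^4.$$

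Likelihood ratios and their derivatives grow at most exponentially in $N$, so we may differentiate under expectations. This gives $\mathcal I_{ij}=-\mathbb E\,\partial_{ij}\ell$ and
$$\partial_l\mathcal I_{ij}=-\mathbb E\,\partial_{ijl}\ell-\operatorname{Cov}(\partial_{ij}\ell,\partial_l\ell).$$
The first term is $O(nL^2/r)$, by Lemma A.3(b) on $\mathcal E$ and the crude bound off $\mathcal E$. The score $\partial_l\ell$ is the conditional expectation, given $D$, of the score of the Poisson process of individuals. Its variance is therefore at most $nL^2$, so the second term is $O(nL/r^2)$. Since $Lr\le1$, the claim follows. ∎

### A.2 Proofs

**Proof of Theorem 4.1.** Step 1 maps neighbors to neighbors. Indeed, if the common part of two neighboring files has fewer than $2n$ records, nothing is discarded. Otherwise both retain the $2n-1$ smallest common records and one more.

After Step 1, (7) and (A2) give $1\le Z_\theta(D)/Z_\theta(D-v)\le1+2ne^L$ for $\theta\in\Theta$. Also $|g_\theta(v)|\le2L$. Two neighbors each add at most two records to a common dataset $D_0$. Both of their log-likelihoods therefore lie in
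$$\ell(\theta;D_0)+\left[-4L,\ 4L+2\ln(1+2ne^L)\right],$$
an interval of length at most $B$. Hence Steps 2 and 3 are each $\epsilon/2$-DP. The rest is post-processing. ∎

**Proof of Proposition 4.1.** Let $D$ be regular and $v\in D$. For signs $s_e\in\{\pm1\}$, give edge $e$ the weight $w_{\theta_0}(e)e^{ts_e}$. Lemma A.1 applies for complex $t$ with $|t|<1/(2H\sqrt\Delta)$. On this disc, $\ln(Z(D)/Z(D-v))$ has imaginary part in $(-\pi/2,\pi/2)$. Its derivative at $t=0$ is
$$\sum_es_e\big(Q_e(D)-Q_e(D-v)\big).$$
By (F1), and since the signs are arbitrary, $\|Q(D)-Q(D-v)\|_1\le M_0:=CH\sqrt\Delta$.

A neighbor $D'$ is formed by deleting at most two records, which gives a regular dataset $D_0$, and then adding at most two. Conditionally on the links of the added records, the remaining matching has the posterior law for $D_0$ with at most two further records deleted. Hence $\|Q(D')-Q(D_0)\|_1\le2+2M_0$, and $\|Q(D')-Q(D)\|_1\le2+4M_0$. ∎

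**Proof of Theorem 4.2.** Work on $\mathcal E$, where Step 1 discards nothing. By Lemma A.3(a), every maximizer of $\ell$ lies within $C\sqrt{\ln n/(\kappa n)}\le\rho/8$ of $\theta_0$. By (c) it is unique, and its gradient vanishes.

The grid in Step 2 contains a point where $\ell\ge\ell(\theta_0)-5$. With probability at least $1-1/n$, therefore,
$$\ell(\tilde\theta)\ge\ell(\theta_0)-CB\ln n/\epsilon.$$
By (a) and the assumption on $n\tau^2\epsilon$, this implies $\|\tilde\theta-\theta_0\|\le\rho/8$. So $K$ contains the cube of radius $\rho/2$ about $\theta_0$, and lies in the cube of radius $2\rho\le r/8$.

Let $T$ be the Taylor polynomial of $\ell$ at $\theta_0$ of total degree less than $k$. Apply Cauchy's estimates and (b) on each complex line through $\theta_0$. For $\|z-\theta_0\|\le r/4$ this gives
$$|\ell(z)-T(z)|\le CnL^2r^22^{-k}\le1.$$
Consequently the derivatives of $\ell-T$ of order $j\le2$ are $O(r^{-j})$ on $K$.

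With probability at least $1-1/n$, every noise variable in Step 3 has modulus at most $E=(2k^dB/\epsilon)\ln(nk^d)$. The polynomial $\hat\ell-T$ is then bounded by $E+1$ at the nodes. Applying (F4) one coordinate at a time, its derivatives of order $j$ are at most $(k^2/\rho)^jk^d(E+1)$ on $K$. Thus, for a constant $C_1$ and entrywise on $K$,
$$|\nabla\hat\ell-\nabla\ell|\le\frac{\Lambda^{C_1}}{\tau\epsilon},\qquad|\nabla^2\hat\ell-\nabla^2\ell|\le\frac{\Lambda^{C_1}}{\tau^2\epsilon}.\tag{10}$$
The first bound gives (2). The second, together with (c), shows that $\hat\ell$ is strongly concave on $K$.

Finally, put $u=\hat\theta^{\rm ML}-\hat\theta^{\rm priv}$. Since $\hat\theta^{\rm ML}\in K$, optimality of $\hat\theta^{\rm priv}$ gives $u^\top\nabla\hat\ell(\hat\theta^{\rm priv})\le0$. By (c), $u^\top\nabla\ell(\hat\theta^{\rm priv})\ge2\kappa n\|u\|^2$. Subtracting and using (10) gives $2\kappa n\|u\|\le d\Lambda^{C_1}/(\tau\epsilon)$, which proves (1). ∎

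**Proof of Theorem 4.3.** By Lemma A.4 and the assumption on $n\tau^4$,
$$-\nabla^2\ell(\theta_0)=\mathcal I+O_P(\sqrt n/r^2)=\mathcal I+o_P(\kappa n).$$
With Lemma A.3(c), this gives $\mathcal I\succeq c\kappa nI_d$ for large $n$. By Lemma A.3(b),
$$-\nabla^2\ell(\theta)=\mathcal I+o_P(\kappa n)\quad\text{uniformly for }\|\theta-\theta_0\|\le C\sqrt{\ln n/(\kappa n)}.\tag{11}$$
Taylor's formula now gives (3). The vector $S$ has mean zero and covariance $I_d$, so it is tight.

We identify its limit by Le Cam's contiguity argument. Fix $h$, and let $u=\mathcal I^{-1/2}h$, $\theta_1=\theta_0+u$ and $\Gamma=\ell(\theta_1)-\ell(\theta_0)$. Lemma A.4 gives
$$u^\top\mathcal I(\theta_1)u=h^\top h+O(\|u\|^3nL/r^2)=h^\top h+o(1).$$
For large $n$ we have $\theta_1\in[-3/2,3/2]^d$, so (11) also applies with $\theta_1$ as the true value. Under $\theta_1$, therefore,
$$\Gamma=u^\top\nabla\ell(\theta_1)+\tfrac12u^\top\mathcal I(\theta_1)u+o_P(1),$$
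which is tight. Since $\mathbb E_{\theta_0}[e^\Gamma\mathbf 1\{\Gamma>t\}]=\mathbb P_{\theta_1}(\Gamma>t)$, the variables $e^\Gamma$ are uniformly integrable under $\theta_0$. They have mean one. By (3), every subsequential limit $S_\infty$ of $S$ satisfies $\mathbb Ee^{h^\top S_\infty}=e^{h^\top h/2}$ for all $h$. Hence $S$ converges to $\mathcal N(0,I_d)$.

The equation $\nabla\ell(\hat\theta^{\rm ML})=0$ and (11) give $\mathcal I^{1/2}(\hat\theta^{\rm ML}-\theta_0)=S+o_P(1)$. Since $\mathcal I\preceq dnL^2I_d$, the bound (1) and the assumption on $n\tau^2\epsilon^2$ let us replace $\hat\theta^{\rm ML}$ by $\hat\theta^{\rm priv}$. Finally, (10) and (11) give $\hat{\mathcal I}=\mathcal I+o_P(\kappa n)$. This proves (4). ∎

**Proof of Theorem 4.4.** Set
$$q=\left\lfloor\min\{\tau^{-1/2},(n\epsilon/96)^{2/3}\}\right\rfloor\ge1,\qquad\mu=\frac n{8q},\qquad J=\lfloor1/\epsilon\rfloor.$$
Then
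$$3J\sqrt q/\mu=24Jq^{3/2}/n\le1/4.\tag{12}$$
In particular, $\mu\ge12J$.

*The model.* An individual of type $j\in\{1,\dots,q\}$ has date $j+\frac12$ and covariate $x=(-1)^j$. The first file records $j$ and $x$. The second file records $y$ and the date, rounded to the adjacent odd integer if $y=1$ and to the adjacent even integer if $y=-1$. The rounded date is thus $j+1$ if $xy=1$, and $j$ otherwise.

In each file the date determines the other variable. We may therefore identify $\mathcal A$ with $\{1,\dots,q\}$ and $\mathcal B$ with a disjoint copy of $\{1,\dots,q+1\}$. The nonzero intensities are
$$f_\theta(j,j+1)=\mu(1+\theta/4),\qquad f_\theta(j,j)=\mu(1-\theta/4),\qquad f_\theta(v)=4\tau\mu\ \text{ for each record }v.$$
The total mass is $2q\mu+4\tau\mu(2q+1)\le n$.

*Parts (i) and (ii).* Let $U$ be the sum of the labels in the second file minus the sum of the labels in the first. Each pair contributes $\mathbf 1\{xy=1\}$, and each single record contributes at most $2q$ in modulus. Hence
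$$\mathbb EU=\frac n8+\frac{n\theta}{32}+4\tau\mu(q+1),\qquad\operatorname{Var}U\le n+6\tau nq^2\le7n.$$
Solving for $\theta$ gives an unbiased estimator that proves (ii).

Now let $\tau>0$. The functions $\ln(1\pm z/4)$ are holomorphic and 1-Lipschitz within distance $1$ of $\Theta$, which gives (A1). We have $\lambda_\theta\le4\mu$ and $w_\theta\le\tau^{-2}$, which gives (A2).

For (A3), let $t=|\theta-\theta'|$, and compare $U$ with the midpoint of its two means. By Bernstein's inequality for Poisson sums, both error probabilities are at most $2\exp(-cn\min\{t^2,t/q\})$. Since $1/q\ge\tau$, we have $\min\{t^2,t/q\}\ge\min\{t,\tau\}^2$. This gives (A3).

*Part (iii).* Let $X\sim\operatorname{Poi}(s)$. The Kullback–Leibler divergence of the law of $X+1$ from $\operatorname{Poi}(s+1)$ is
$$1-s\ln\left(1+\frac1s\right)+\mathbb E\ln\left(1+\frac{X-s}{s+1}\right).$$
Use $\ln(1+t)\ge t-t^2/2$ for $t\ge0$, and $\ln(1+t)\le t-t^2/2+t^3/3$ for $t>-1$. The divergence is then at most
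$$\frac1{2s}-\frac{s}{2(s+1)^2}+\frac{s}{3(s+1)^3}\le\frac2{s^2}.$$
By Pinsker's inequality, the $q$-fold products of these two laws are within total variation distance $\sqrt q/s$.

Compare $\theta=0$ with $\theta_1=4J/\mu\le1/3$. Let $N_j^+$ and $N_j^-$ count the pairs $(j,j+1)$ and $(j,j)$. These counts are independent Poisson variables, with mean $\mu$ under $0$ and means $\mu\pm J$ under $\theta_1$.

Apply the preceding bound $J$ times to each of the two families, with $s\ge\mu$ and $s\ge\mu/2$ respectively. The law of $(N_j^+,N_j^-)_j$ under $\theta_1$ is then within $3J\sqrt q/\mu$ of the law of $(N_j^++J,N_j^--J)_j$ under $0$. By (12), these two vectors can be coupled to agree with probability at least $3/4$. Give both models the same single records.

When the vectors agree, the first files are identical, because label $j$ occurs in $N_j^++N_j^-$ pairs. In the second file, each label $2\le i\le q$ occurs in $N_{i-1}^++N_i^-$ pairs, so these counts also agree. The only difference is that $J$ copies of label $1$ are replaced by label $q+1$. The datasets are therefore at most $J$ steps apart.

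Let $\alpha_0=\mathbb P_0(\hat\theta>\theta_1/2)$ and $\alpha_1=\mathbb P_{\theta_1}(\hat\theta\le\theta_1/2)$. Since $J\epsilon\le1$ and $eJ\delta\le1/4$, group privacy gives
$$1-\alpha_1\le e\alpha_0+\tfrac14+\tfrac14.$$
Thus $\max\{\alpha_0,\alpha_1\}\ge1/(2+2e)>1/8$. Finally, since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,
$$\frac{\theta_1}2=\frac{16Jq}n\ge\frac4{n\epsilon}\min\{\tau^{-1/2},(n\epsilon/96)^{2/3}\}.$$
As $96^{2/3}<24$, this proves (iii). ∎

**Proof of Corollary 5.1.** In this proof, constants may depend on $\sigma$ and $c_0$. Restrict the intensity to the record space
$$\mathcal B=\{(\psi,y):|y|\le\ln n,\ \mathbb P(\Psi=\psi)\ge2^{-s}n^{-3}\}.$$
This removes total mass $O(n^{-2})$, uniformly in $\beta$. The algorithm first discards any record outside $\mathcal B$, which maps neighbors to neighbors.

As reference measures, take the law of $a=(\Phi,x)$, and the law of $\Psi$ times Lebesgue measure. With $\varphi$ the $\mathcal N(0,\sigma^2)$ density,
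$$f_\beta(a,b)=n(1-\tau)^2\,\frac{\mathbb P(\Psi=\psi\mid a)}{\mathbb P(\Psi=\psi)}\,\varphi(y-x^\top\beta),$$
$$f_\beta(a)=n\tau(1-\tau),\qquad f_\beta(b)=n\tau(1-\tau)\,\mathbb E[\varphi(y-x^\top\beta)\mid\Psi=\psi].$$
It follows that $f_\beta(v)\ge\tau\lambda_\beta(v)$ and $\ln w_\beta\le C(s+\ln^2n)$.

For pairs, $g_z$ is a quadratic that is $L_0$-Lipschitz within distance $1$ of $\Theta$, where $1\le L_0=O(\ln n)$. Within distance $1/L_0$ of $\Theta$, each term in the average defining $f_z(b)$ has argument in $[-1,1]$. The real part of this average is therefore at least $\cos1>1/2$ times the average modulus. Its logarithm is thus holomorphic and $2L_0$-Lipschitz. This proves (A1) and (A2) with $L=O(s+\ln^2n)$.

For (A3), fix a rare key value $j$. In the unrestricted model, the individuals with an observed record having key $j$ fall into three independent Poisson classes: those with such a record in both files, in the first file only, and in the second file only. Their total mean $m_j$ is at most $1$. Let $\bar x_j$ be the expected sum of $x$ over the second class, so that $\|\bar x_j\|\le1$.

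Define $X_j$ and $Y_j$ from the data as follows.

- $X_j$ is the covariate of the first-file record with key $j$ if there is exactly one. It is $-\bar x_j$ if there is none, and $0$ otherwise.
- $Y_j$ is the response of the second-file record with key $j$ if there is exactly one, and $0$ otherwise.

Given that the first class is empty, $X_j$ has mean zero and is independent of $Y_j$. Otherwise $X_jY_j$ vanishes unless the first class has one member and the other two are empty. For $V=\sum_{j\text{ rare}}X_jY_j$, we therefore have $\mathbb EV=\Sigma\beta$, where
$$\Sigma=n(1-\tau)^2\sum_{j\text{ rare}}e^{-m_j}\,\mathbb E\left[xx^\top\mathbf 1\{\text{both keys equal }j\}\right]\succeq\frac{c_0n}{4e}I_d.$$

We have $\|V\|\le\sum_b|y|$, whose second moment is $O(n^2)$. By the Cauchy–Schwarz inequality, passing to the restricted model changes $\mathbb EV$ by $O(1)$. In that model, adding an individual affects at most two keys, so it changes each coordinate of $V$ by at most $4\ln n$.

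Let $t=\|\beta-\beta'\|\le4$. If $t\ge C/n$, some coordinate of $\mathbb EV$ differs by at least $cnt$ between $\beta$ and $\beta'$. By (F3), the midpoint test has both error probabilities at most $2\exp(-cnt^2/\ln^2n)$. This gives (A3) with $\kappa=c/\ln^2n$. For $t<C/n$, the right side of (A3) exceeds $1$ when $n$ is large, so there is nothing to prove.

Theorems 4.1 and 4.3 now apply to the restricted model. Risks under bounded losses differ by $O(n^{-2})$ between the two models, so efficiency transfers to the original one. ∎

## References

Acharya, J., Sun, Z., and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *Algorithmic Learning Theory*.

Aldà, F., and Rubinstein, B. (2017). The Bernstein mechanism: Function release under differential privacy. *AAAI*.

Alimohammadi, Y., Anari, N., Shiragur, K., and Vuong, T.-D. (2021). Fractionally log-concave and sector-stable polynomials: Counting planar matchings and more. arXiv:2102.02708.

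Awan, J., Kenney, A., Reimherr, M., and Slavković, A. (2019). Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA. *ICML*.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Bi, H., Schmitzer, B., and Stier, T. D. (2026). Density estimation from batched broken random samples. arXiv:2602.09833.

Biskup, M., and Richthammer, T. (2015). Gibbs measures on permutations over one-dimensional discrete point sets. *Annals of Applied Probability*, 25.

Dwork, C., and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9.

Fan, Z., Wee, T. L. H., and Yang, K. Y. (2026). Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit. arXiv:2603.08542.

Fellegi, I. P., and Sunter, A. B. (1969). A theory for record linkage. *Journal of the American Statistical Association*, 64.

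Heilmann, O. J., and Lieb, E. H. (1972). Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25.

Houssineau, J., Singh, S. S., and Jasra, A. (2017). Identification of multi-object dynamical systems: Consistency and Fisher information. arXiv:1707.04371.

Hu, Y., Sanyal, A., and Schölkopf, B. (2024). Provable privacy with non-private pre-processing. arXiv:2403.13041.

Jerrum, M., and Patel, V. (2025). Zero-free regions for the independence polynomial on restricted graph classes. arXiv:2510.01466.

Jerrum, M., Sinclair, A., and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51.

Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Lahiri, P., and Larsen, M. D. (2005). Regression analysis with linked data. *Journal of the American Statistical Association*, 100.

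Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Le Cam, L., and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts* (2nd ed.). Springer.

Lebowitz, J. L., Ruelle, D., and Speer, E. R. (2012). Location of the Lee–Yang zeros and absence of phase transitions in some Ising spin systems. *Journal of Mathematical Physics*, 53.

Lin, S., Paquette, E., and Kolaczyk, E. D. (2023). Differentially private linear regression with linked data. arXiv:2308.00836.

Rivlin, T. J. (1990). *Chebyshev Polynomials* (2nd ed.). Wiley.

Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.

Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields*, 118.

Yoshida, Y., and Zhang, Z. (2025). Low-sensitivity matching via sampling from Gibbs distributions. arXiv:2511.16918.
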